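# TRUSS TOPOLOGY DESIGN WITH VANISHING STRESS CONSTRAINTS: SHARP THRESHOLDS FOR POLYNOMIAL-TIME APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization methods for mathematical programs with vanishing constraints (MPVCs), such as that of Hoheisel, Kanzow, and Schwartz [9], guarantee stationarity but say nothing about objective values. We determine which guarantees are possible for the problem that gave rise to MPVCs: minimum-volume design of a linearly elastic truss with continuous bar sizes, a common stress limit, and $L$ load cases.

If the bar volumes have nonnegative lower bounds and no upper bounds, the threshold is $1+L/4$ for $L\le4$ and $\sqrt L$ for $L\ge4$. A convex program yields a design within any larger factor, and every smaller factor is NP-hard to achieve. If the lower bounds are all zero, the threshold for approximating the optimal value equals the worst-case gap of the linear program of plastic design. This gap lies between $\sqrt L/4$ and $\sqrt L$ and exceeds $1.24$ for $L\ge2$. If upper bounds are allowed, every constant factor is NP-hard, already for one load case.

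The hardness results hold for plane trusses whose bars may cross. Under a compliance bound, they persist for the regularized problems when the parameter is a small fixed fraction of the optimal volume.

**Key Words:** Mathematical programs with vanishing constraints, Truss topology design, Regularization method, Plastic design, Hardness of approximation.

## 1 Introduction

The subject of this paper is the optimization problem

$$
\begin{array}{lll}
\min_{v,u} & V(v):=\sum_{i=1}^m v_i & \\
\text{s.t.} & K(v)u_k=f_k & \forall k=1,\dots,L,\\
& f_k^Tu_k\le 2V(v) & \forall k=1,\dots,L,\\
& \underline v_i\le v_i\le \bar v_i & \forall i=1,\dots,m,\\
& (\sigma_{ik}^2-1)\,v_i\le 0 & \forall i=1,\dots,m,\ k=1,\dots,L,
\end{array}\tag{1}
$$

where

$$K(v):=\sum_{i=1}^m v_ib_ib_i^T,\qquad \sigma_{ik}:=b_i^Tu_k .$$

The variables are the bar volumes $v_i$ and the displacements $u_k\in\mathbb R^n$ of a truss under the loads $f_k$, and $\sigma_{ik}$ is the stress in bar $i$ under load $k$. Young's modulus and the stress limit are normalized to one. All data are rational, except that $\bar v_i=\infty$ is allowed. We assume that $0\le\underline v_i\le\bar v_i$ and that $B:=(b_1,\dots,b_m)$ has rank $n$. The bound on the compliance $f_k^Tu_k$ is redundant in (1) and matters only after regularization, see Section 2.3.

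The stress constraint of a bar disappears when $v_i=0$. This feature led Achtziger and Kanzow [3] to introduce *mathematical programs with vanishing constraints* (MPVCs), and versions of (1) remain a standard test for MPVC algorithms [2, 10, 15]. In structural optimization, the difficulty has been known since the work of Sved and Ginos [21].

The usual remedy is regularization [2, 5, 9, 10, 11]. Hoheisel, Kanzow, and Schwartz [9] proposed a scheme whose limit points are M-stationary under a weak constraint qualification. For (1), it exempts all bars of volume at most $t$ from their stress constraints and leaves the other constraints unchanged. They hoped that such subproblems would be simpler than the MPVC and expected the stronger theory to pay off on difficult instances, but they had too few examples to test this. Stationarity alone does not control the volume (Example 2.1). We therefore ask how close to the optimal volume any efficient method can be guaranteed to come, and whether exempting thin bars changes the answer.

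Let $V_{el}$ be the optimal value of (1), let $V_{pl}\le V_{el}$ be the value of the linear program of plastic design, and put

$$
\kappa_L:=\max_{0\le s\le1}\big(1+\sqrt L\,s-s^2\big)=
\begin{cases}1+L/4,& L\le4,\\ \sqrt L,& L\ge4.\end{cases}\tag{2}
$$

We prove the following for every fixed $L\ge1$.

- **No upper bounds.** A feasible design of volume at most $(\kappa_L+\varepsilon)V_{el}$ can be found in polynomial time. Approximating $V_{el}$ within any factor below $\kappa_L$ is NP-hard.
- **No upper bounds, zero lower bounds.** Let $\gamma_L$ be the supremum of $V_{el}/V_{pl}$ over this class. Plastic design approximates $V_{el}$ within the factor $\gamma_L$, and every smaller factor is NP-hard. We have $\sqrt L/4\le\gamma_L\le\sqrt L$, and $\gamma_L\ge(2+\sqrt3)/3$ for $L\ge2$. We do not determine $\gamma_L$ exactly for $L\ge2$.
- **Upper bounds allowed.** Every constant factor is NP-hard.

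The hard instances are plane trusses with pinned and roller supports, in which bars may cross. They remain hard for the regularized problems of [9] with $t=\delta V_{el}$, where $\delta>0$ depends on $L$ and the factor but not on the size of the truss. The design in the first statement satisfies the stress constraints of *all* bars. Thus, for that class and unless P = NP, no polynomial-time treatment of the vanishing constraints has a better worst-case factor than a convex method that makes no use of them.

Several earlier results are related. For one load and no bounds, (1) reduces to a linear program [6]. Truss design with *discrete* bar sizes is NP-hard [22]. For continuous sizes, the path of regularized global solutions can be discontinuous [20], and global solutions have been computed by branch-and-bound [19]. We are not aware of an earlier inapproximability result for the continuous problem (1). The convex program that we use is classical multiple-load compliance design [1, 4]. For zero lower bounds, the estimate $\sqrt L$ follows quickly from its optimality conditions, and we do not claim that estimate as new.

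Our main tool, Theorem 4.1, turns any single instance with a gap between $V_{el}$ and $V_{pl}$ into a hardness result with the same factor. The principle of converting relaxation gaps into hardness is familiar from Raghavendra's work [18]. The construction here is different and needs no unproved conjecture. Path problems have been used before to prove hardness of line switching in power networks [14], and general linear systems have been encoded in plane trusses in [13].

Section 2 describes plane trusses, plastic design, and the regularized problems. Section 3 gives the convex method and instances with a large gap. Section 4 contains the hardness results, and Section 5 discusses their scope.

We write $\mathbf e_i$ for the $i$-th unit vector, $\mathbf 1$ for the vector of ones, and $a_+:=\max\{a,0\}$. The $i$-th component of a vector $y_k$ is $y_{ik}$. An infeasible problem has optimal value $+\infty$.

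## 2 Preliminaries

### 2.1 Plane Trusses

A *plane truss* consists of nodes in $\mathbb Q^2$ and straight bars between some pairs of nodes. Some displacement coordinates are fixed to zero: both at a *pinned support*, and one at a *roller support*. The remaining coordinates form the displacement vector. A bar with end nodes $X,Y$ has the stress

$$\frac{(X-Y)^T(u_X-u_Y)}{\|X-Y\|^2},\tag{3}$$

where $u_X,u_Y$ are the displacements of the two nodes. This linear form is the column of $B$ that belongs to the bar. Bars may cross without being joined, as is usual for ground structures. In our constructions, no bar contains a node other than its two ends.

An *instance* is any set of data for (1), whether or not it comes from a plane truss. The algorithm of Section 3 applies to all instances.

### 2.2 Plastic Design

The equilibrium equations $K(v)u_k=f_k$ imply

$$f_k=\sum_i v_i\sigma_{ik}b_i,\qquad f_k^Tu_k=\sum_i v_i\sigma_{ik}^2 .\tag{4}$$

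Plastic design keeps the scaled forces $q_{ik}=v_i\sigma_{ik}$ and drops the requirement that they come from displacements. It is the linear program

$$\min_{v,q}\ V(v)\quad\text{s.t.}\quad Bq_k=f_k,\quad |q_{ik}|\le v_i,\quad \underline v_i\le v_i\le\bar v_i\qquad\forall i,k.\tag{5}$$

Its optimal value $V_{pl}$ is computable in polynomial time and satisfies $V_{pl}\le V_{el}$. If $V_{pl}=0$, then all loads and lower bounds vanish, so $V_{el}=0$.

To *approximate $V_{el}$ within the factor* $\rho\ge1$ means to compute $W\in[0,\infty]$ with $W\le V_{el}\le\rho W$. Finding a feasible design of volume at most $\rho V_{el}$ is at least as hard.

### 2.3 The Regularized Problems

The scheme of [9] replaces a constraint $GH\le0$ by a differentiable inequality that is equivalent to "$G\le0$ or $H\le t$", see [9, Lemma 3.1]. In (1) we have $G=\sigma_{ik}^2-1$ and $H=v_i$. The regularized problem NLP($t$) is therefore (1) with its last line replaced by

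$$|\sigma_{ik}|\le1\quad\text{whenever } v_i>t.\tag{6}$$

The global regularization of [2, 11], which is closely related to the $\varepsilon$-relaxation of [5], uses instead

$$(\sigma_{ik}^2-1)\,v_i\le t.\tag{7}$$

By (4), the vanishing constraints imply $f_k^Tu_k\le V(v)$. Hence the compliance bound does not change the feasible set of (1). After regularization, some bound of this kind is needed, since otherwise arbitrarily thin bars could carry every load. A constant bound is common in the literature, and Theorem 4.1 is formulated so that it covers a suitable constant bound as well.

**Example 2.1** Let $n=L=1$, $b_1=1$, $b_2=\beta>1$, and $f_1=1$, with $\underline v=0$ and no upper bounds. The design $v=(0,1/\beta)$ is feasible. For small $t>0$, consider the point $v=(1-\beta^2t,t)$, $u_1=1$. Feasible points of NLP($t$) near it satisfy $u_1\le1$, $v_2\le t$, and

$$V(v)=1/u_1-(\beta^2-1)v_2 .$$

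The point is therefore a strict local minimizer of NLP($t$). Its limit for $t\downarrow0$ is a local minimizer of (1) with no bi-active constraint, and it is S-stationary. Nevertheless, its volume is at least $\beta V_{el}$. $\Diamond$

## 3 A Convex Approximation Approach

We minimize the sum of volume and total compliance, without any stress constraints. An approximate minimizer becomes feasible for (1) after a slight enlargement.

**Theorem 3.1** *Consider an instance without upper bounds and a rational $\varepsilon\in(0,\frac12]$. In time polynomial in the encoding length of the instance and of $\varepsilon$, one can compute a rational feasible point of (1) with $|\sigma_{ik}|\le1$ for all $i,k$ and*

$$V(v)\le(1+10\varepsilon)\,\kappa_L V_{pl}.$$

*If $\underline v=0$, then $\kappa_L$ can be replaced by $\sqrt L$.*

**Proof.** We may assume $V_{pl}>0$. Let $(v^*,q^*)$ solve (5), and put

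$$\mu:=\frac{\varepsilon V_{pl}}{m+1},\qquad l:=\underline v+\mu\mathbf 1,\qquad \psi(v):=V(v)+\sum_k f_k^TK(v)^{-1}f_k\quad(v\ge l).$$

Given $v\ge l$, let $u_k:=K(v)^{-1}f_k$ and $s_i:=(\sum_k\sigma_{ik}^2)^{1/2}$. The formula

$$f_k^TK(v)^{-1}f_k=\max_w\big(2f_k^Tw-w^TK(v)w\big)\tag{8}$$

shows that $\psi$ is convex. Its partial derivatives are $1-s_i^2$, and $s_i^2\le\psi(l)/\mu$ by (4) and (8). Its minimum over $v\ge l$ is attained in the box $l\le v\le l+\psi(l)\mathbf 1$. Values and gradients at rational points can be computed exactly. The ellipsoid method [8] thus finds, in polynomial time, a rational $v\ge l$ that minimizes $\psi$ up to an error of $\varepsilon^2\mu$. We fix this $v$.

Let $v'\ge l$. By (4), we have

$$2f_k^Tw-w^TK(v')w=\sum_i\big(2v_i\sigma_{ik}\,b_i^Tw-v_i'(b_i^Tw)^2\big)\le\sum_i\frac{v_i^2\sigma_{ik}^2}{v_i'}$$

for all $w$. Together with (8), this gives

$$-\varepsilon^2\mu\le\psi(v')-\psi(v)\le\sum_i(v_i'-v_i)\Big(1-s_i^2\,\frac{v_i}{v_i'}\Big).\tag{9}$$

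We use (9) twice. First, multiplying a single component $v_i\ge\mu$ by $1+\varepsilon$ yields $s_i\le1+\varepsilon$. Second, the choice $v'=v-\varepsilon(v-l)\ge(1-\varepsilon)v$ yields

$$(1-\varepsilon)\sum_i(v_i-l_i)\le\sum_i(v_i-l_i)s_i^2+\varepsilon\mu,$$

and hence

$$(1-\varepsilon)V(v)\le\sum_iv_is_i^2+\sum_i\underline v_i(1-s_i^2)_++(m+1)\mu.\tag{10}$$

The plastic solution bounds the first sum:

$$\sum_iv_is_i^2=\sum_kf_k^Tu_k=\sum_{i,k}q^*_{ik}\sigma_{ik}\le\sqrt L\sum_iv_i^*s_i .$$

Using $\underline v\le v^*$, $s_i\le1+\varepsilon$, and (2), we obtain

$$(1-\varepsilon)V(v)\le\sum_iv_i^*\big(\sqrt L\,s_i+(1-s_i^2)_+\big)+\varepsilon V_{pl}\le(1+2\varepsilon)\kappa_LV_{pl}.$$

If $\underline v=0$, the second sum in (10) vanishes and the same estimate holds with $\sqrt L$.

The point $((1+\varepsilon)v,\,u/(1+\varepsilon))$ satisfies the equilibrium equations, the lower bounds, and all stress constraints. The volume bound follows from $(1+\varepsilon)(1+2\varepsilon)\le(1+10\varepsilon)(1-\varepsilon)$. $\square$

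We now construct instances with a large ratio $V_{el}/V_{pl}$. They will be the input of the reduction in Section 4. Let $\gamma_L$ be the supremum of this ratio over all instances with $L$ load cases, $\underline v=0$, no upper bounds, and $V_{pl}>0$. Since zero loads can be added, $\gamma_L$ is nondecreasing in $L$.

**Lemma 3.2** *Let $L\ge1$.*

*(a) The supremum of $V_{el}/V_{pl}$ over all instances with $L$ load cases, no upper bounds, and $V_{pl}>0$ equals $\kappa_L$.*

*(b) We have $\sqrt L/4\le\gamma_L\le\sqrt L$. Moreover, $\gamma_2\ge(2+\sqrt3)/3$ and $\liminf_{L\to\infty}\gamma_L/\sqrt L\ge1/2$.*

*(c) There is an instance with $L$ load cases, $\underline v=0$, and finite upper bounds such that $V_{pl}<\infty=V_{el}$.*

**Proof.** (a) Theorem 3.1 shows that the supremum is at most $\kappa_L$. For the converse, let $n:=2^L$, and let $f_1,\dots,f_L$ be the columns of the matrix whose rows are all vectors in $\{-1,1\}^L$. These loads are mutually orthogonal, and $\|f_k\|^2=n$. Choose rational numbers $\theta\ge\sqrt L$ and $\mu>0$, and define

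$$b_i:=\mathbf e_i,\quad\underline v_i:=1\quad(i\le n),\qquad b_{n+k}:=\frac\theta nf_k,\quad\underline v_{n+k}:=\mu\quad(k\le L).$$

In (5), the first $n$ bars can carry each load with forces $\pm1$. Thus $V_{pl}\le n+L\mu$.

Let $(v,u)$ be feasible for (1), and put $X:=\sum_{i\le n}v_i\ge n$. Since $v_{n+k}>0$, the stress constraint of this bar gives $f_k^Tu_k\le n/\theta$. With $w:=f_k/\theta$, it follows that

$$0\le(w-u_k)^TK(v)(w-u_k)=\frac X{\theta^2}+v_{n+k}-\frac{2n}\theta+f_k^Tu_k\le\frac X{\theta^2}+v_{n+k}-\frac n\theta .$$

Summation over $k$ yields

$$V(v)\ge X\Big(1-\frac L{\theta^2}\Big)+\frac{Ln}\theta\ge n\big(1+\sqrt L\,s-s^2\big),\qquad s:=\frac{\sqrt L}{\theta}.$$

The possible values of $s$ are dense in $[0,1]$, and $\mu$ can be arbitrarily small. This proves (a).

(b) The upper bound follows from Theorem 3.1. For $L=2$, take

$$b_1=(1,0)^T,\quad b_2=(0,1)^T,\quad b_3=-b_1-b_2,\qquad f_1=2b_1,\quad f_2=2b_2.$$

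The forces $(1,-1,-1)^T$ and $(-1,1,-1)^T$ show that $V_{pl}\le3$. Let $(v,u)$ be feasible for (1), and write $V:=V(v)$. If $v_1=0$, then bars 2 and 3 both carry the force $-2$ under $f_1$, so $V\ge4$. The case $v_2=0$ is symmetric. Otherwise $\Delta:=v_1v_2+v_1v_3+v_2v_3>0$ and

$$\sigma_{11}=2(v_2+v_3)/\Delta\le1,\qquad\sigma_{22}=2(v_1+v_3)/\Delta\le1 .$$

With $w:=v_1+v_2$, this implies $w+2v_3\le\Delta\le w^2/4+wv_3$. Substituting $v_3=V-w$ gives

$$\tfrac34w^2-(V+1)w+2V\le0,$$

and therefore $(V+1)^2\ge6V$. The first component of $f_1$ requires $V\ge2$. Consequently $V\ge2+\sqrt3$.

For large $L$, we use a trace argument known from the theory of projection constants, cf. [12]. Let $p$ be an odd prime and $L=p^2+1$. By Paley's construction [16], there is a symmetric $L\times L$ matrix $C$ with zero diagonal, off-diagonal entries $\pm1$, and $C^2=p^2I$. Since its trace is zero, the eigenvalue $p$ has multiplicity $L/2$. Let the rows of $B$ be a rational basis of the corresponding eigenspace, and put

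$$f_k:=(p+1)b_k=B(C+I)\mathbf e_k .$$

Then $V_{pl}\le L$. The loads span $\mathbb R^{L/2}$, so $K(v)$ is invertible at every feasible point of (1). At such a point,

$$V(v)\ge\sum_kv_k\sigma_{kk}=(p+1)\sum_kv_kb_k^TK(v)^{-1}b_k=(p+1)\frac L2 .$$

Hence $\gamma_L\ge(p+1)/2$ whenever $p^2+1\le L$. The prime number theorem gives the limit inferior. For $L\ge17$, Bertrand's postulate provides an odd prime $p$ with $\sqrt L/2\le p\le\sqrt{L-1}$, so $\gamma_L\ge\sqrt L/4$. For $L\le16$, this bound follows from $\gamma_L\ge1$.

(c) Take $n=1$, $b_1=1$, $b_2=2$, $\bar v=(1,1)^T$, and $f_k=3$ for all $k$. Then $V_{pl}=2$. In (1), the stress constraints give $K(v)u_k\le5/2$ if $v_2>0$, and $K(v)u_k\le1$ if $v_2=0$. Thus (1) is infeasible. $\square$

## 4 Hardness Results

We reduce from the following NP-complete problem [7]. Given a directed graph $D$ with nodes $0,1,\dots,N$ and arc set $A$, decide whether $D$ has a directed path from $0$ to $N$ that visits every node exactly once. We call such a path *Hamiltonian*. We may assume that $N\ge1$, that $D$ has no loops or repeated arcs, and that $D$ is connected as an undirected graph.

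The next theorem is the central result of the paper.

**Theorem 4.1** *Fix $\rho>1$ and an instance $I_0$ with $L$ load cases such that $V_{pl}<\infty$ and $V_{el}>\rho V_{pl}$. Then there are a rational $\delta>0$ and a polynomial-time algorithm that assigns to each graph $D$ a plane truss with $L$ load cases and a number $V_0>0$ with the following properties.*

*(a) If $D$ has a Hamiltonian path, then (1) has a feasible point with $V(v)\le V_0$.*

*(b) If $D$ has no Hamiltonian path, then no point $(v,u)$ satisfies the bounds on $v$, the equilibrium equations, and*

$$V(v)\le\rho V_0,\qquad f_k^Tu_k\le2\rho V_0,\qquad|\sigma_{ik}|\le1+\delta\ \text{ whenever }v_i>\delta V_0\tag{11}$$

*for all $i,k$.*

*The truss has as many positive lower bounds and as many finite upper bounds as $I_0$. Its finite data are quotients of integers bounded by a polynomial in $N$.*

The idea is to give every bar of $I_0$ its own displacement variable, so that the plastic solution becomes elastically feasible. For each compatibility condition lost in this way, we attach a copy of $D$ made of very stiff bars and load it heavily. A Hamiltonian path carries this load without affecting the other bars. Without such a path, carrying the load restores the compatibility condition almost exactly.

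The proof requires three auxiliary results. Multiplying all loads and bounds of $I_0$ by a positive rational number multiplies $V_{el}$ and $V_{pl}$ by that number. We may therefore assume that $I_0$ satisfies

$$V_{pl}<1<\rho<V_{el}.\tag{12}$$

Until the proof is complete, the symbols $B$, $f_k$, $m$, $\underline v$, $\bar v$, $V_{pl}$, $V_{el}$ refer to $I_0$. We fix a rational solution $(v^*,q^*)$ of (5) and a basis $z_1,\dots,z_r\in\mathbb Z^m$ of $\ker B$.

The first lemma shows that the gap survives small errors in the compatibility conditions and in the stress constraints. Related continuity properties of trusses are studied in [17].

**Lemma 4.2** *There is a rational $\delta>0$ such that no $v$ with $\underline v\le v\le\bar v$ and no $y_1,\dots,y_L\in\mathbb R^m$ satisfy, for all $i,j,k$,*

$$
\begin{gathered}
V(v)\le\rho,\qquad\sum_iv_iy_{ik}^2\le2\rho,\qquad\sum_iv_iy_{ik}b_i=f_k,\\
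|z_j^Ty_k|\le\delta,\qquad|y_{ik}|\le1+\delta\ \text{ whenever }v_i>\delta .
\end{gathered}\tag{13}
$$

**Proof.** Suppose that $(v^\nu,y^\nu)$ satisfies (13) with $\delta=1/\nu$ for every $\nu\in\mathbb N$. On a subsequence, $v^\nu$ converges to some $v$ within the bounds, and $V(v)\le\rho$. Let $S:=\{i\mid v_i>0\}$. For $i\in S$, the last condition in (13) applies for large $\nu$, so we may assume $y^\nu_{ik}\to y_{ik}\in[-1,1]$. For $i\notin S$, we have $(v_i^\nu y^\nu_{ik})^2\le2\rho v_i^\nu\to0$. Therefore

$$\sum_{i\in S}v_iy_{ik}b_i=f_k .$$

The range of $B^T$ is the orthogonal complement of $\ker B$. Hence the distance of $y_k^\nu$ from this range tends to zero. It follows that $(y_{ik})_{i\in S}$ belongs to the closed subspace $\{(b_i^Tu)_{i\in S}\mid u\in\mathbb R^n\}$. Choose $u_k$ with $b_i^Tu_k=y_{ik}$ for $i\in S$. Then $(v,u)$ is feasible for $I_0$, which contradicts (12). $\square$

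We fix this $\delta$. Since the $z_j$ are linearly independent, there is a constant $C\ge0$ such that, for all $k$ and all $\theta\in\mathbb R^r$,

$$\Big\|q_k^*+\sum_j\theta_jz_j\Big\|_1\le2\rho\quad\Longrightarrow\quad|\theta_j|\le C\ \text{ for all }j.\tag{14}$$

Fix an integer $\Lambda_0>C+4\rho/\delta$. None of these constants depends on $D$. Given $D$, put

$$\Lambda:=\Lambda_0(N+1)^2,\qquad M:=1+\Big\lfloor\frac{rN\Lambda}{1-V_{pl}}\Big\rfloor .$$

We now define an intermediate instance $I_1$. Its displacement vector is

$$(y,\xi^1,\dots,\xi^r)\in\mathbb R^m\times(\mathbb R^N)^r,$$

with the convention $\xi^j_0:=0$. Its columns and loads are given as linear forms in this vector.

- For $i=1,\dots,m$, there is a *main bar* with stress $y_i$ and bounds $\underline v_i,\bar v_i$.
- For $j=1,\dots,r$ and each arc $a=(\alpha,\beta)\in A$, there is a *coupling bar* with volume $v_{ja}\in[0,\infty)$ and stress $Md_{ja}$, where
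$$d_{ja}:=\xi^j_\beta-\xi^j_\alpha-z_j^Ty .$$
- The $k$-th load $f_k'$ is the linear form
$$(q_k^*)^Ty+\Lambda\sum_j\big(\xi_N^j-Nz_j^Ty\big).$$

All columns are nonzero integer vectors. They span the displacement space because $D$ is connected.

For a fixed load case $k$, put $q_i:=v_iy_i$ and $\varphi_{ja}:=M^2v_{ja}d_{ja}$. The equilibrium equations for the coordinates $\xi^j$ say that

$$\sum_{a=(\alpha,\beta)\in A}\varphi_{ja}(\pi_\beta-\pi_\alpha)=\Lambda\pi_N\quad\text{for all }\pi\in\mathbb R^{N+1}\text{ with }\pi_0=0.\tag{15}$$

Those for the coordinates $y$ say that

$$q=q_k^*+\sum_j\theta_jz_j,\qquad\text{where }\theta_j:=\sum_{a\in A}\varphi_{ja}-\Lambda N.\tag{16}$$

**Lemma 4.3** *(a) If $D$ has a Hamiltonian path, then $I_1$ has a feasible point of volume at most $1$.*

*(b) Otherwise, no point satisfies the bounds and the equilibrium equations of $I_1$, has volume at most $\rho$ and all compliances at most $2\rho$, and satisfies $|y_{ik}|\le1+\delta$ for all $k$ and all main bars with $v_i>\delta$.*

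**Proof.** (a) Give the main bars the volumes $v_i^*$. Put $y_{ik}:=q^*_{ik}/v_i^*$ if $v_i^*>0$, and $y_{ik}:=0$ otherwise. Then $|y_{ik}|\le1$ and $v_i^*y_{ik}=q^*_{ik}$.

For each $j$, give the coupling bars on the path the volume $\Lambda/M$, and all other coupling bars the volume zero. In each load case, define $\xi^j$ successively along the path such that $d_{ja}=1/M$ on its arcs. The bars on the path then have stress $1$ and $\varphi_{ja}=\Lambda$. The stress constraints of the other coupling bars vanish.

The sum in (15) telescopes to $\Lambda\pi_N$. Since the path has $N$ arcs, (16) holds with $\theta=0$. The total volume is $V_{pl}+rN\Lambda/M\le1$.

(b) Suppose that such a point exists. We show that its main bars satisfy (13). Fix a load case $k$. The energy identity in (4), applied to $I_1$, gives

$$\sum_iv_iy_i^2+\sum_{j,a}|\varphi_{ja}|\,|d_{ja}|\le2\rho.\tag{17}$$

By (16), we have $Bq=Bq_k^*=f_k$. Thus only $|z_j^Ty|\le\delta$ remains to be proved. The Cauchy–Schwarz inequality and (17) give $\|q\|_1\le(\rho\cdot2\rho)^{1/2}\le2\rho$. Hence $|\theta_j|\le C$ for all $j$, by (14).

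Assume that $|z_j^Ty|>\delta$ for some $j$, and let

$$A':=\{a\in A\mid|d_{ja}|\le\delta/(N+1)\}.$$

Consider a cycle in the undirected multigraph formed by $A'$. Let $g$ be the number of arcs that it traverses forwards minus the number that it traverses backwards. The corresponding signed sum of the $d_{ja}$ equals $-g\,z_j^Ty$. The cycle has at most $N+1$ arcs, so $|g|\,|z_j^Ty|\le\delta$. As $g$ is an integer, $g=0$.

Consequently, there are integers $\pi_0,\dots,\pi_N$ with

$$\pi_\beta-\pi_\alpha=1\qquad\forall(\alpha,\beta)\in A' .$$

We normalize $\pi$ to vanish at one node of each connected component of $(\{0,\dots,N\},A')$. In the component of $0$, we choose the node $0$. If $N$ lies in another component, we choose $N$ there. Then $|\pi_\alpha|\le N$ for every node $\alpha$.

We claim that $\pi_N\le N-1$. If $\pi_N=N$, then $0$ and $N$ lie in the same component, and a simple path between them must consist of $N$ forward arcs. This would be a Hamiltonian path.

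Now (15), (16), and (17) yield

$$
\begin{aligned}
\theta_j&=\Lambda(\pi_N-N)+\sum_{a=(\alpha,\beta)\in A\setminus A'}\varphi_{ja}(1-\pi_\beta+\pi_\alpha)\\
&\le-\Lambda+(2N+1)\sum_{a\in A\setminus A'}|\varphi_{ja}|\\
&\le-\Lambda+(2N+1)(N+1)\frac{2\rho}\delta\ <\ -C .
\end{aligned}
$$

This contradicts $|\theta_j|\le C$. Thus (13) holds for all $j$ and $k$, which is impossible by Lemma 4.2. $\square$

It remains to realize $I_1$ as a plane truss. We replace each coupling bar by a funicular polygon, the classical construction of graphic statics. The replacement introduces no error.

**Lemma 4.4** *One can compute in polynomial time a plane truss $I_2$ and an integer $\lambda\ge1$ with the following properties. Each main bar of $I_1$ corresponds to a single bar of $I_2$, with bounds $\lambda\underline v_i,\lambda\bar v_i$. All other bars of $I_2$ have the bounds $0,\infty$. Moreover:*

*(a) A feasible point of $I_1$ with volume $V$ yields a feasible point of $I_2$ with volume $\lambda V$.*

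*(b) A point satisfying the bounds and the equilibrium equations of $I_2$, with volume $\hat V$, yields such a point of $I_1$ with volume at most $\hat V/\lambda$. In this passage, the compliances and the volumes of the main bars are divided by $\lambda$, and the stresses of the main bars are unchanged.*

**Proof.** Let $n':=m+rN$, and let $b_i'\in\mathbb Z^{n'}$ denote the columns of $I_1$, with the main bars first. Place *terminal nodes* $T_j:=(j,0)$, $j=1,\dots,n'$, on rollers that allow only vertical motion. These $n'$ coordinates carry the loads $f_k'$. All other free coordinates are unloaded and will be called *internal*.

For each bar $i$ of $I_1$, we construct a group $\mathcal E_i$ of plane bars, with columns $\hat b_e$, and nonzero numbers $c_e$ such that

$$\sum_{e\in\mathcal E_i}c_e\hat b_e=(b_i',0),\qquad\sum_{e\in\mathcal E_i}|c_e|=\lambda.\tag{18}$$

Here the two blocks refer to the terminal and the internal coordinates. Each internal coordinate will belong to only one group. In addition, the following property will hold.

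(P) The multiples of $(c_e)_{e\in\mathcal E_i}$ are the only coefficient vectors for which the linear combination of the columns of $\mathcal E_i$ has internal part zero.

*Construction.* For a main bar $i$, the group is the single bar from $T_i$ to a pinned support at $(i,-\lambda)$, with $c_e:=\lambda$. By (3), it satisfies (18), and (P) is trivial.

Now let $b$ be the column of a coupling bar. Let $j_1<\dots<j_p$ be the positions of its nonzero entries $\beta_1,\dots,\beta_p$. Put $j_0:=0$ and $j_{p+1}:=n'+1$. For a parameter $Y\ge(n'+2)(\|b\|_1+1)$, define slopes and heights by

$$s_\nu:=-(\beta_1+\dots+\beta_\nu),\qquad\eta_0:=Y,\qquad\eta_{\nu+1}:=\eta_\nu+s_\nu(j_{\nu+1}-j_\nu)\qquad(\nu=0,\dots,p).$$

All heights exceed $n'+1$. Introduce the nodes $X_\nu:=(j_\nu,\eta_\nu)$, of which $X_0$ and $X_{p+1}$ are pinned and the others are free. The group consists of

- the chain bars $X_\nu X_{\nu+1}$, $\nu=0,\dots,p$, with weights $\omega_e:=1/(j_{\nu+1}-j_\nu)$;
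- the hangers $X_\nu T_{j_\nu}$, $\nu=1,\dots,p$, with weights $\omega_e:=-\beta_\nu/\eta_\nu$.

For a node $X$, consider the sum of $\omega_e(X-X')$ over the bars $e=XX'$ of the group. At a free node $X_\nu$, it equals

$$(1,s_{\nu-1})-(1,s_\nu)-(0,\beta_\nu)=0.$$

At $T_{j_\nu}$, it equals $(0,\beta_\nu)$.

To avoid overlapping bars, we apply to the group the shear $(x_1,x_2)\mapsto(x_1+\tau x_2,x_2)$, where $\tau=1,2,\dots$ numbers the coupling bars. The shear fixes the terminals and acts linearly on the above sums. These therefore remain zero at the free nodes and keep their vertical components at the terminals. The sheared group lies in the strip $0\le x_1-\tau x_2\le n'+1$. Different strips are disjoint above the height $n'+1$, so no bar contains a node other than its ends.

Let $c_e$ be $\omega_e$ times the squared length of the sheared bar $e$. By (3), the first identity in (18) holds. At each free node, three pairwise nonparallel bars meet, so the coefficient of one determines those of the other two. Following the chain proves (P).

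The chain bars contribute to $\sum_e|c_e|$ an amount independent of $Y$, and the hangers contribute $(1+\tau^2)\sum_\nu|\beta_\nu|\eta_\nu$. Thus $\sum_e|c_e|$ is a strictly increasing affine function of $Y$ with integer coefficients. Let $\lambda$ be the smallest positive integer that, for every group, is at least the value of this function at the smallest admissible $Y$. In each group, choose $Y$ such that the second identity in (18) holds. All resulting numerators and denominators are polynomially bounded in $N$.

By (P), the internal part of the columns of a group is a $2p\times(2p+1)$ matrix of rank $2p$. Together with (18) and the fact that the $b_i'$ span $\mathbb R^{n'}$, this shows that the matrix of $I_2$ has full row rank, as required in (1).

*Proof of (a).* Let $(v,u)$ be feasible for $I_1$, with stresses $\sigma_{ik}$. For $e\in\mathcal E_i$, put

$$\hat v_e:=|c_e|v_i,\qquad\hat\sigma_{ek}:=\operatorname{sign}(c_e)\,\sigma_{ik},$$

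and give the terminals the displacements $\lambda u_k$. By (P), the internal displacements can change the stress vector of a group by any vector orthogonal to $(c_e)$. By (18), the stresses $\hat\sigma_{ek}$ are therefore attained if

$$\sum_{e\in\mathcal E_i}c_e\hat\sigma_{ek}=(b_i')^T(\lambda u_k).$$

This is true, since both sides equal $\lambda\sigma_{ik}$. Equilibrium follows from $\hat v_e\hat\sigma_{ek}=c_ev_i\sigma_{ik}$ and (18). The bounds and the vanishing constraints carry over, and the volume is $\lambda V$.

*Proof of (b).* Let $\hat v_e$ and $\hat\sigma_{ek}$ be the given volumes and stresses. Write the terminal displacements as $\lambda u_k$. Equilibrium at the internal coordinates and (P) give numbers $q_{ik}$ with

$$\hat v_e\hat\sigma_{ek}=c_eq_{ik}\qquad(e\in\mathcal E_i).$$

Equilibrium at the terminals then reads $\sum_iq_{ik}b_i'=f_k'$.

If some bar of $\mathcal E_i$ has volume zero, then $q_{ik}=0$ for all $k$, and we put $v_i:=0$. Otherwise, we put

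$$v_i:=\lambda\Big(\sum_{e\in\mathcal E_i}\frac{c_e^2}{\hat v_e}\Big)^{-1}.$$

In the second case, (18) gives

$$\lambda\,(b_i')^Tu_k=\sum_{e\in\mathcal E_i}c_e\hat\sigma_{ek}=\frac{\lambda q_{ik}}{v_i}.$$

Hence $q_{ik}=v_i(b_i')^Tu_k$ in both cases, and $(v,u)$ satisfies the equilibrium equations of $I_1$. The Cauchy–Schwarz inequality

$$\lambda^2\le\Big(\sum_{e\in\mathcal E_i}\hat v_e\Big)\Big(\sum_{e\in\mathcal E_i}\frac{c_e^2}{\hat v_e}\Big)$$

shows that $\lambda v_i\le\sum_{e\in\mathcal E_i}\hat v_e$ in the second case, and this is trivial in the first. For a main bar, we have $v_i=\hat v_e/\lambda$ and $(b_i')^Tu_k=\hat\sigma_{ek}$. Finally, only the terminals are loaded, so the compliances are divided by $\lambda$. $\square$

**Proof of Theorem 4.1.** Take $\delta$ from Lemma 4.2, the truss $I_2$ from Lemma 4.4, and $V_0:=\lambda$. Statement (a) follows from Lemmas 4.3(a) and 4.4(a). By Lemma 4.4(b), a point as in statement (b) would yield a point of $I_1$ that is excluded by Lemma 4.3(b). The assertions about the bounds and the size of the data follow from the construction. $\square$

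Combining Theorem 4.1 with Section 3 gives the announced thresholds.

**Theorem 4.5** *Let $L\ge1$ be fixed, and consider (1) for plane trusses with $L$ load cases.*

*(a) For trusses without upper bounds, approximating $V_{el}$ within any factor $\rho\in[1,\kappa_L)$ is NP-hard. For every $\rho>\kappa_L$, a feasible design of volume at most $\rho V_{el}$ can be computed in polynomial time.*

*(b) For trusses with $\underline v=0$ and without upper bounds, approximating $V_{el}$ within any factor $\rho\in[1,\gamma_L)$ is NP-hard. The linear program (5) approximates $V_{el}$ within the factor $\gamma_L$.*

*(c) For trusses with $\underline v=0$ and arbitrary upper bounds, approximating $V_{el}$ within any constant factor $\rho\ge1$ is NP-hard.*

**Proof.** The positive statements follow from Theorem 3.1 and the definition of $\gamma_L$. In each case, Lemma 3.2 or the definition of $\gamma_L$ provides a rational $\rho'>\rho$ and an instance $I_0$ with the appropriate type of bounds such that $V_{pl}<\infty$ and $V_{el}>\rho'V_{pl}$.

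Apply Theorem 4.1 with $\rho'$. The resulting truss has the same type of bounds. It satisfies $V_{el}\le V_0$ if $D$ has a Hamiltonian path, and $V_{el}\ge\rho'V_0>\rho V_0$ otherwise. For any number $W$ with $W\le V_{el}\le\rho W$, we thus have $W\le V_0$ exactly when the path exists. $\square$

In particular, (1) without bounds is NP-hard for every $L\ge2$, whereas it reduces to a linear program for $L=1$. Our last result shows that regularization does not lower the thresholds, even if one accepts a point that is feasible only for a regularized problem.

**Theorem 4.6** *Fix $L$, one of the three classes in Theorem 4.5, and a factor $\rho$ for which that theorem asserts NP-hardness. Then there is a constant $\delta>0$ with the following property. Unless P = NP, no polynomial-time algorithm computes, for every feasible truss of this class, a rational point of volume at most $\rho V_{el}$ that is feasible for NLP($t$) with $t=\delta V_{el}$. The same holds for the regularization (7) with $t=\delta^2V_{el}$.*

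**Proof.** Use $\rho'$, $\delta$, and the reduction from the preceding proof. Run the supposed algorithm on the constructed truss for at most its polynomial time bound.

If $D$ has a Hamiltonian path, then $V_{el}\le V_0$. The output then has volume at most $\rho'V_0$ and compliances at most $2\rho'V_0$. For a bar with $v_i>\delta V_0$, condition (6) gives $|\sigma_{ik}|\le1$, and condition (7) gives $\sigma_{ik}^2\le1+\delta$. Thus the output satisfies the bounds, the equilibrium equations, and (11) with $\rho'$.

If $D$ has no Hamiltonian path, no such point exists. These conditions can be checked in rational arithmetic, so the Hamiltonian path problem would be in P. $\square$

## 5 Final Remarks

For trusses without upper bounds, a convex program achieves the best possible worst-case factor, unless P = NP. Its design is feasible for every NLP($t$). It can therefore serve as a starting point for the scheme of [9], and any lighter feasible design found later inherits the guarantee.

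The reduction also produces test problems of arbitrary size. A graph with a planted Hamiltonian path gives a plane truss with a known design of volume at most $V_0$. Any feasible design of volume at most $\rho V_0$ certifies that a Hamiltonian path exists.

These are worst-case results. The hard ground structures are sparse and contain bars of very different lengths, so the results do not predict the behaviour of regularization methods on regular or complete ground structures.

For zero lower bounds, two questions remain open. The first is the value of $\gamma_L$: we have shown $1.244<\gamma_2\le\sqrt2$ and have located $\gamma_L$ asymptotically within a factor of two. The second is whether a *design* of volume at most $(\gamma_L+\varepsilon)V_{pl}$ can be computed in polynomial time. Theorem 4.5(b) is sharp for the optimal value, while Theorem 3.1 gives designs within $\sqrt L+\varepsilon$.
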